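# Forecasting gradient flow in the Gaussian covariate model: how many labels and inputs a learning curve requires

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning curves of least-squares gradient flow in the Gaussian covariate model have explicit formulas in terms of the population covariance and the target. Neither is known in practice, and we determine how much data can replace them. A forecaster sees $m$ inputs, only $n$ of them labelled. It must predict, to small additive error, the test error at time $t$ of a run on $N$ samples. Labels have unit variance, and the flow starts at zero without weight decay.

Let $n\le m\le n^2$ and $L=1+\log(n^2/m)$. For every covariance, every target and every $N\ge m$, we give a forecast with error $C\exp(-cL/\sqrt{1+t/\tau})$ in probability. Here $\tau$ is the time at which the effective dimension reaches $m/2$. For large $N$, the horizon $\tau L^2$ is optimal up to constant factors in $t$, $n$ and $m$. After $O(L)$ eigenvalues are added to any spectrum with a finite horizon, no forecaster can tell whether the error beyond it will be near $0$ or near $1$.

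For eigenvalues of order $j^{-\alpha}$, with $\alpha>1$ and rank at least $2N$, this gives a threshold in the sample size. Every point of the curve, interpolation included, can be forecast if $N\ll mL^{2/\alpha}$. Its late part cannot if $N\gg mL^{2/\alpha}$. Further inputs do not move the threshold beyond order $n^2$. For these spectra a forecast therefore needs nearly $N$ inputs, but only about $\sqrt N$ labels.

## 1 Introduction

### 1.1 Preliminaries

A main use of a theory of learning curves is to predict a large experiment from a small one. For least squares with Gaussian covariates, the curves are well understood as functions of the population. Loureiro et al. (2021) describe the end of training, and Ali et al. (2019) and Bodin & Macris (2022) describe gradient flow. Dimension-free approximations are proved by Cheng & Montanari (2024) for ridge regression and by Cheng (2026) for analytic spectral filters.

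Bodin & Macris (2022) propose their equations as a guide to scaling laws and test them on MNIST. They estimate two population objects, the input covariance and the input-label correlation, from a labelled dataset. Their Appendix D.5 notes that this dataset must be much larger than the training set being described, whereas a forecast needs the opposite inequality. Only one of the two objects involves labels, so there are two costs to determine.

Several lines of work bear on this question.

- The risk at the observed sample size can be estimated from the Gram matrix (Jacot et al., 2020; Wei et al., 2022). Spectra can be estimated or extrapolated by inverting the Marchenko–Pastur equation (El Karoui, 2008; Ameli et al., 2025).
- With known covariance, the error of the best linear predictor in dimension $d$ can be estimated from about $\sqrt d$ labels, and not from fewer (Dicker, 2014; Verzelen & Villers, 2010).
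- For unknown covariance, the closest statistical results are those of Verzelen & Gassiat (2018) and Kong & Valiant (2018). They study that same quantity through spectral moments, and their lower bounds match a bounded number of moments.
- The preprint arXiv:2612.50236 uses harmonic majorization to quantify the instability of extrapolating a population ridge curve known to a given precision. Our continuation step rests on the same principle.

We consider the realized error of a finite training run, count labels and inputs separately, and put no restriction on the spectrum. The logarithmic gain we find is analogous to the one in the unseen species problem (Orlitsky et al., 2016).

### 1.2 Model description

**Generative data model.** An observation is generated from $z\sim\mathcal N(0,I_d)$. The student sees the input $x=A^Tz$, and the label is $y=b^Tz$ with $|b|=1$. Let $u_j$ be the eigenvalues of $U=AA^T$, and let $b_j$ be the coordinates of $b$ in a corresponding eigenbasis. The component of $b$ in $\ker U$ acts as label noise. This is the model of Bodin & Macris (2022), with $b$ the normalized version of their $B\beta^*$. The dimension $d$ is finite and otherwise arbitrary.

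**Gradient flow and test error.** Given $N$ samples $X=ZA$ and $Y=Zb$, set

$$\dot\beta_t=-\tfrac1NX^T(X\beta_t-Y),\qquad \beta_0=0,\qquad \mathcal E(N,t)=|b-A\beta_t|^2 .$$

The test error $\mathcal E(N,t)$ is a random variable, and $\mathcal E(N,0)=1$.

**Forecasting task.** An $(n,m)$-*pilot* consists of $m$ independent inputs and the labels of the first $n$. A *forecaster* maps the pilot and the pair $(N,t)$ to a number $\widehat{\mathcal E}(N,t)$. Our results hold whether or not the pilot is later reused for training.

**Time scales.** Define

$$D(t)=\sum_j\min(1,tu_j)^2,\qquad \tau_k=\sup\{t:D(t)\le k\}\in(0,\infty],\qquad L=1+\log\frac{n^2}{m}.$$

Thus $D(t)$ is an effective number of directions reached by time $t$.

### 1.3 Contributions

1. For $n\le m\le n^2$ and $L\to\infty$, we construct a forecaster that is consistent for all $N\ge m$ and $t\ll\tau_{m/2}L^2$. It has no prior knowledge of $A$ or $b$ (Theorem 2.1).
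2. In the same range of $m$, every forecaster fails for $t\gg\tau_{3m}L^2$ and large $N$. This holds for each spectrum separately, once $O(L)$ eigenvalues are added (Theorem 2.2).
3. For power-law spectra with exponent $\alpha>1$ and rank at least $2N$, we determine the order of the threshold jointly in $n,m,N$ and $t$ (Theorem 3.1).
4. For the lower bound we prove an iterated integration-by-parts formula for $m\times m$ Wishart matrices with unequal weights. Its cost is exponential in the order of differentiation, up to order $\frac13\log m$ (Lemma D.1). This permits matching a growing number of moments.

**Notations.** The constants $c,C>0$ are universal unless stated otherwise, and may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

## 2 Main results

### 2.1 Forecasting formula for the test error

For $\zeta>0$ let

$$F(\zeta)=\sum_j\frac{b_j^2\,\zeta}{u_j+\zeta},\qquad \mathrm{df}(\zeta)=\sum_j\frac{u_j}{u_j+\zeta},\qquad \psi_N(\zeta)=\zeta\Big(1-\frac{\mathrm{df}(\zeta)}N\Big).$$

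For $\lambda>0$, let $\zeta_\lambda$ be the unique positive solution of $\psi_N(\zeta)=\lambda$. Define

$$\mathcal B=\sum_j\frac{b_j^2\,\zeta_\lambda\zeta_\mu}{(u_j+\zeta_\lambda)(u_j+\zeta_\mu)},\qquad \mathcal S=\frac1N\sum_j\frac{u_j^2}{(u_j+\zeta_\lambda)(u_j+\zeta_\mu)},\qquad f(\lambda,\mu)=\frac{\mathcal B}{1-\mathcal S}.$$

The function $f$ extends analytically off the negative real axis (Appendix A). Let $\Gamma$ consist of the two rays $1/t+e^{\pm5\pi i/8}[0,\infty)$, oriented upwards, and put

$$I_t[f]=\frac1{(2\pi i)^2}\int_\Gamma\int_\Gamma e^{t(\lambda+\mu)}f(\lambda,\mu)\frac{d\lambda\,d\mu}{\lambda\mu},\qquad \bar{\mathcal E}(N,t)=I_t[f].\tag{1}$$

This is the learning curve of Bodin & Macris (2022, Result 2.1), written as an inverse Laplace transform. Up to normalization, $f(\lambda,\mu)$ is their $\tilde f_1(-\lambda,-\mu)$. We prove the approximation $\mathcal E\approx\bar{\mathcal E}$ in the form we need.

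From the pilot, form the $m\times m$ Gram matrix $K=XX^T/m$ and the padded label vector $\tilde Y=(y_1,\dots,y_n,0,\dots,0)^T$. Set

$$G=(K+\lambda)^{-1},\qquad g(\lambda)=\frac1m\operatorname{Tr}G,\qquad \hat q(\lambda)=g(\lambda)+\frac m{n^2}\,\tilde Y^T\big(G-g(\lambda)I\big)\tilde Y .\tag{2}$$

Let $\epsilon=(m/n^2)^{1/4}$, and let $C_0$ be the universal constant of Appendix B. A *candidate* is a model together with a number $s>0$ such that its effective dimension satisfies $D(1/s)\le m/2$. It *fits* if, for all $\zeta\ge C_0s$ and $\lambda=\psi_m(\zeta)$,

$$K+\lambda\succeq\zeta/4,\qquad|\zeta g(\lambda)-1|\le\epsilon,\qquad|\zeta\hat q(\lambda)-F(\zeta)|\le\epsilon.\tag{3}$$

Here $\psi_m$ and $F$ are those of the candidate.

The forecaster chooses a fitting candidate whose $s$ is within $1/t$ of the infimum over fitting candidates. It returns the value (1) of that candidate, or $0$ if none fits.

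**Theorem 2.1.** *Let $n\le m\le n^2$. For every model, every $N\ge m$ and every $0<t<\infty$, this forecaster satisfies*

$$\mathbb P\big(|\widehat{\mathcal E}(N,t)-\mathcal E(N,t)|>\delta\big)\le\delta,\qquad\delta=C\exp\Big(-\frac{cL}{\sqrt{1+t/\tau_{m/2}}}\Big).$$

The proof is in Appendices A to C.

**Remark 1.** The inputs determine the range $\zeta\gtrsim1/\tau_{m/2}$ on which $F$ can be observed. The labels determine the precision, which is a power of $m/n^2$. Analytic continuation converts this precision into a factor $L^2$ in time.

**Remark 2.** There is no upper limit on $N$. The fitted candidate need not be close to the true covariance or target.

### 2.2 Time horizon of an arbitrary forecaster

**Theorem 2.2.** *For each $\varepsilon\in(0,1/2)$ there is $C_\varepsilon$ with the following property. Let $C_\varepsilon\le n\le m\le n^2$, and take any finite list of positive eigenvalues with $\tau=\tau_{3m}<\infty$. One can append a zero and at most $3L$ eigenvalues in $(0,1/\tau]$, and find two priors on models with the resulting spectrum, such that:*

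1. *the two laws of the pilot are within $\varepsilon$ in total variation;*
2. *under the first prior, $\mathcal E(N,t)\ge1-\varepsilon$ for all $N$ and $t$;*
3. *under the second, $\mathbb P(\mathcal E(N,t)\le\varepsilon)\ge1-\varepsilon$ whenever*

$$t\ge C_\varepsilon\,\tau L^2,\qquad N\ge C_\varepsilon\sum_j\min(1,tu_j),$$

*where the sum runs over the enlarged list.*

*For such $(N,t)$, every forecaster errs by at least $1/2-\varepsilon$ with probability at least $1/2-\varepsilon$ on some model with this spectrum.*

The proof is in Appendix D. The forecaster is allowed to know the spectrum.

**Remark 3.** The two horizons have the same order whenever $\tau_{3m}\le C\tau_{m/2}$. In general they agree up to a constant factor in the pilot size. Indeed, the enlarged list has $D(\tau)\le4m$, so Theorem 2.1 with a $(3n,8m)$-pilot has horizon at least $\tau L^2$.

When $m>n^2$, the relevant obstruction is the classical square-root detection barrier (Verzelen & Villers, 2010; Kong & Valiant, 2018, Proposition 2). We use the following form, proved in Appendix D.3.

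**Proposition 2.3.** *Fix $A$ with $\operatorname{rank}U\ge M$ and $\ker U\ne0$. Let $b$ be either a unit vector in $\ker U$, or uniform on the unit sphere spanned by the top $M$ eigenvectors. For every $m$, the two laws of the pilot are within $Cn/\sqrt M$ in total variation.*

## 3 Applications and examples

### 3.1 Kernel methods with a power-law spectrum

Fix $\alpha>1$. Let $\mathcal P_{\alpha,N}$ be the class of models with $\operatorname{rank}U\ge2N$ whose positive eigenvalues, in decreasing order, satisfy $\frac12j^{-\alpha}\le u_j\le2j^{-\alpha}$. The target is unrestricted. Define

$$N_*=\begin{cases}m\,\big(1+\log(n^2/m)\big)^{2/\alpha},&m\le n^2,\\ n^2,&m>n^2.\end{cases}$$

**Theorem 3.1.** *Let $n\to\infty$, with $m\ge n$, $N\ge n$ and $t\in(0,\infty]$ depending on $n$. Fix $\varepsilon\in(0,1/2)$.*

*(a) If $\min(N,t^{1/\alpha})/N_*\to0$, some forecaster satisfies*

$$\sup_{\mathcal P_{\alpha,N}}\mathbb P\big(|\widehat{\mathcal E}(N,t)-\mathcal E(N,t)|>\varepsilon\big)\to0 .$$

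*(b) If $\min(N,t^{1/\alpha})/N_*\to\infty$, then for large $n$ every forecaster satisfies*

$$\sup_{\mathcal P_{\alpha,N}}\mathbb P\big(|\widehat{\mathcal E}(N,t)-\mathcal E(N,t)|\ge\tfrac12-\varepsilon\big)\ge\tfrac12-\varepsilon .$$

The proof is in Appendix E. The case $t=\infty$ is the minimum-norm interpolator.

**Table 1: Different pilots and corresponding thresholds**

| Pilot with $n$ labels | Order of $N_*$ |
|---|---|
| No unlabelled inputs | $n(\log n)^{2/\alpha}$ |
| $m=n^\gamma$, with $1<\gamma<2$ | $n^\gamma(\log n)^{2/\alpha}$ |
| $m=n^2/r$, with $1\le r\le n$ | $(n^2/r)(1+\log r)^{2/\alpha}$ |
| $m\ge n^2$ | $n^2$ |

With $N$ inputs, any $n\gg\sqrt N$ suffices to forecast the end of training, whereas $n\ll\sqrt N$ never does. The number of inputs can be reduced by a factor $o((\log N)^{2/\alpha})$ if $n\ge N^{0.51}$. A reduction by much more than $(\log N)^{2/\alpha}$ is impossible, even if every input is labelled.

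### 3.2 The proportional regime

Suppose that $\|U\|$ is bounded and $N/d\to\phi\in(0,\infty)$. This includes the non-isotropic models with multiple descents of Bodin & Macris (2022).

Since $D(t)\le d\,t^2\|U\|^2$, we have $\tau_{m/2}\ge\|U\|^{-1}\sqrt{m/(2d)}$. At each fixed time, Theorem 2.1 therefore gives a consistent forecast from either of these pilots:

- $m=N$ inputs and any $\sqrt d\ll n\le N$ labels;
- $m=\lceil d/\log^3d\rceil$ inputs and $n=\lceil d^{0.51}\rceil$ labels.

## 4 Conclusion

In the Gaussian covariate model, inputs set the time scale that a forecast can reach. Labels beyond the square root of the number of inputs extend it by a squared logarithm.

The results use Gaussian data and concern additive accuracy. We make no claim about the computational cost of the fit (3). Two natural next questions are an efficient implementation, and the horizon for relative accuracy when the test error itself tends to zero.

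## A Gradient flow calculations

In Appendices A and B, $K=ZUZ^T/N$ is the Gram matrix of $N$ samples and $\psi=\psi_N$.

### A.1 Contour representation

Put $h_t(x)=(1-e^{-tx})/x$ and

$$G=(K+\lambda)^{-1},\qquad R(\lambda)=UZ^TG/N,\qquad e(\lambda)=b-R(\lambda)Y .$$

Solving the flow gives $A\beta_t=UZ^Th_t(K)Y/N$. By residues, $h_t(x)=\frac1{2\pi i}\int_\Gamma\frac{e^{t\lambda}\,d\lambda}{\lambda(x+\lambda)}$. Hence

$$\mathcal E(N,t)=I_t\big[e(\lambda)^Te(\mu)\big].\tag{4}$$

Let $\mathbb S=\{\lambda:|\arg(\lambda-1/t)|\le3\pi/4\}$, vertex included. For $\lambda\in\mathbb S$ and $x\ge0$,

$$c\,(x+\lambda^\sharp)\le|x+\lambda|\le x+\lambda^\sharp,\qquad\lambda^\sharp=1/t+|\lambda-1/t|.\tag{5}$$

**Lemma A.1.** *Let $\Delta$ be a Banach-valued function, analytic near $\mathbb S^2$. If $\|\Delta\|\le M$ on $\mathbb S^2$ and $\|\Delta\|\le M\delta$ on $[1/t,\infty)^2$, then $\|I_t[\Delta]\|\le CM\delta^{1/36}$.*

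*Proof.* Apply the three-lines theorem in the variable $\log(\lambda-1/t)$, on each half of the sector. It gives $\|\Delta\|\le M\delta^{1/6}$ on $\Gamma\times[1/t,\infty)$. Repeat in $\mu$, and use $\int_\Gamma|e^{t\lambda}d\lambda/\lambda|\le C$. ∎

The function $\psi$ is convex with $\psi(0+)=0$. So $\zeta_\lambda\ge\lambda$ is concave in $\lambda$, and $\psi'(\zeta_\lambda)\ge\lambda/\zeta_\lambda$. If $D(1/s)\le N/2$, then also

$$\psi'(\zeta)=1-\frac1N\sum_j\frac{u_j^2}{(u_j+\zeta)^2}\ge\frac12\qquad(\zeta\ge s).$$

Writing $\dot\zeta_\lambda=d\zeta_\lambda/d\lambda$, we obtain for $0<\lambda\le\mu$

$$\frac1{1-\mathcal S}=\frac{\zeta_\mu-\zeta_\lambda}{\mu-\lambda}\le\dot\zeta_\lambda\le2+\frac{\min(\zeta_\lambda,s)}\lambda.\tag{6}$$

**Lemma A.2.** *The function $f$ extends analytically to $(\mathbb C\setminus(-\infty,0])^2$, and $|f|\le C\dot\zeta_{1/t}$ on $\mathbb S^2$.*

*Proof.* The equation $\psi(\zeta)=\lambda$ is the Marchenko–Pastur equation. Thus $1/\zeta_\lambda=\int(x+\lambda)^{-1}\rho(dx)$ for a probability measure $\rho$ on $[0,\infty)$ (Silverstein & Bai, 1995). This extends $\zeta_\lambda$, and gives

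$$f=\mathcal B\,\zeta_\lambda\zeta_\mu\int\frac{\rho(dx)}{(x+\lambda)(x+\mu)}.$$

For $\lambda\in\mathbb S$, the numbers $(x+\lambda)^{-1}$ lie in a convex cone of opening $3\pi/4$ bordered by the positive axis. Hence $|\arg\zeta_\lambda|\le3\pi/4$, which gives $|\mathcal B|\le2$. The same fact and (5) give $|\zeta_\lambda|\le C\zeta_{\lambda^\sharp}$. Therefore

$$|\zeta_\lambda|^2\int|x+\lambda|^{-2}\rho(dx)\le C\dot\zeta_{\lambda^\sharp}\le C\dot\zeta_{1/t}.$$

Apply Cauchy–Schwarz. ∎

### A.2 Stability of the learning curve

**Lemma A.3.** *Let $\sigma\ge1/t$ and $\kappa\ge\sqrt{\sigma t}$. Consider two models, the second marked by a tilde, both with $D(1/\sigma)\le N/2$. Suppose that*

$$|F-\tilde F|+\tfrac1N|\mathrm{df}-\widetilde{\mathrm{df}}|\le e^{-\kappa}\quad\text{on }[\sigma,\infty).$$

*Then their values of $\bar{\mathcal E}(N,t)$ differ by at most $C\exp(-c\kappa/\sqrt{\sigma t})$.*

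*Proof.* Rescale so that $\sigma=1$. Put

$$\zeta_*=\max(\zeta_{1/t},\tilde\zeta_{1/t}),\qquad r=\min(1,\zeta_*),\qquad\varrho=3rt\ge3 .$$

By (6), $\dot\zeta_\lambda\le\varrho$ in both models for $\lambda\ge1/t$. Let $\varphi$ denote either $F-\tilde F$ or $(\mathrm{df}-\widetilde{\mathrm{df}})/N$.

*Step 1: continuation.* We claim that

$$|\varphi(\zeta)|\le\delta:=Ce^{-\kappa\sqrt r/5}\qquad(\zeta\ge\zeta_*/2).\tag{7}$$

Only $\zeta<1$ needs proof. Put $w_0=\sqrt\zeta$. For $\operatorname{Re}w\ge w_0/2$ and $u\ge0$,

$$|u+w^2|=|w+i\sqrt u|\,|w-i\sqrt u|\ge|w|\operatorname{Re}w .$$

This gives $|F(w^2)|\le2|w|/w_0$. Both models have $\mathrm{df}(\zeta_*)\le N$, so the identity

$$\frac u{u+w^2}=\frac u{u+\zeta_*}\Big(1+\frac{\zeta_*-w^2}{u+w^2}\Big)$$

gives $|\mathrm{df}(w^2)|/N\le C|w|/w_0$.

Substitute $w=w_0/2+(1-w_0/2)\sin p$. The function $(w_0/w)\varphi(w^2)$ is bounded by $C$ on the strip $0\le\operatorname{Re}p\le\pi/2$. On the right edge $w$ is real and at least $1$, so there it is bounded by $e^{-\kappa}$. The point $w=w_0$ corresponds to a real $p\ge w_0/2$. The three-lines theorem gives $|\varphi(\zeta)|\le Ce^{-\kappa w_0/\pi}$, and $w_0\ge\sqrt{r/2}$ proves (7).

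*Step 2: comparison of the fixed points.* Assume for now that $\varrho\delta\le1/2$. Fix $\lambda\ge1/t$, and suppose by symmetry that $\zeta_\lambda\ge\tilde\zeta_\lambda$. Then $\zeta_\lambda\ge\zeta_*$, and

$$(\zeta_\lambda-\tilde\zeta_\lambda)/\varrho\le\tilde\psi(\zeta_\lambda)-\tilde\psi(\tilde\zeta_\lambda)=\tilde\psi(\zeta_\lambda)-\psi(\zeta_\lambda)\le\delta\zeta_\lambda .$$

So both solutions are at least $\zeta_*/2$, and their logarithms differ by at most $2\varrho\delta$.

*Step 3: comparison of the curves.* On $[\zeta_*/2,\infty)$ we have $\zeta^2|\varphi''|\le C$. A difference quotient with step $\zeta\sqrt\delta$ then gives $\zeta|\varphi'|\le C\sqrt\delta$.

Regard $\mathcal B$ and $\mathcal S$ as functions of their two $\zeta$-arguments. They are averages, over $\xi$ between these arguments, of $F(\xi)-\xi F'(\xi)$ and $(\mathrm{df}(\xi)+\xi\,\mathrm{df}'(\xi))/N$ respectively. The first average is uniform in $1/\xi$, and the second is uniform in $\xi$. At equal arguments, the values in the two models therefore differ by at most $C\sqrt\delta$.

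On this range, $\mathcal B$ and $\mathcal S$ are also $C$-Lipschitz in the logarithms of their arguments. With Step 2 and (6), this gives $|f-\tilde f|\le C\varrho^3\sqrt\delta$ on $[1/t,\infty)^2$.

By Lemmas A.1 and A.2, the curves differ by at most $C\varrho^3\delta^{1/72}$. If $\varrho\delta>1/2$, the same bound follows from Lemma A.2 alone. With $x=\kappa/\sqrt t\ge1$ and $y=\sqrt{rt}\ge1$, this bound is at most $Cy^6e^{-xy/360}\le Ce^{-x/720}$. ∎

## B Test error limits with leave-one-out resolvents

This appendix proves a deterministic equivalent of the kind established by Cheng & Montanari (2024) and Cheng (2026). The tools are standard. We need a version that depends on the spectrum only through $D$.

### B.1 Notations and statement

Let $N$ exceed a universal constant, and let $D(1/s)\le N/2$. Work in the eigenbasis of $U$, with $z_j$ the columns of $Z$. Split the indices into $H=\{j:u_j>s\}$ and its complement $T$, and write $K=K_H+K_T$. Then

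$$|H|\le N/2,\qquad\sum_Tu_j^2\le Ns^2/2 .$$

Put $a=\frac1N\sum_Tu_j$. A superscript $-$ indicates deletion of the first row of $Z$. Let $\Omega$ be the event

$$\|K_T-a\|\le C_1s,\quad\|Z_TU_T\|^2\le C_1Ns^2,\quad\max_Tu_j|z_j|^2\le C_1Ns,\quad(Z_H^-)^TZ_H^-\succeq N/C_1 .$$

For a universal $C_1\ge1$ we have $\mathbb P(\Omega^c)\le Ce^{-cN}$. Indeed, Bernstein's inequality and a $1/4$-net show that, for weights $p_j\in[0,1]$ and $x\ge N$,

$$\mathbb P\Big(\Big\|\sum_jp_j(z_jz_j^T-I)\Big\|>C\Big(\sqrt{x\textstyle\sum_jp_j^2}+x\Big)\Big)\le e^{-x}.\tag{8}$$

This handles the first two conditions. The third fails with probability at most $\sum_Te^{-Ns/u_j}\le e^{-N}\sum_T(u_j/s)^2$. The fourth is the usual bound on the smallest singular value of a tall Gaussian matrix.

Set $C_0=8C_1$ and fix $\varrho\ge1$. Call $(\lambda,\zeta)$ *admissible* if $\zeta>0$, $\lambda=\psi(\zeta)$, and either $\zeta\ge C_0s$ or $\lambda\ge s/\varrho$. In the first case $\lambda$ may be negative. In both cases $s\le\varrho\zeta$ and $\sum_ju_j^2/(u_j+\zeta)^2\le N$.

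We write $x\lesssim y$ for $x\le C\varrho^Cy$. We write $O(\delta)$ for a random variable $\xi$ with $\|\xi1_\Omega\|_{L^p}\lesssim\delta$ for each fixed $p$. The constants and the lower bound on $N$ may depend on $p$, but only finitely many $p$ are used. Let $g=\operatorname{Tr}G/N$ and $q=Y^TGY/N$.

**Proposition B.1.** *For admissible $(\lambda,\zeta)$, we have $\|R(\lambda)\|\lesssim N^{-1/2}$ on $\Omega$, and*

$$\zeta g(\lambda)=1+O(N^{-1/2}),\qquad\zeta q(\lambda)=F(\zeta)+O(N^{-1/2}).\tag{9}$$

*Moreover, for every $t>0$,*

$$\mathbb E\big[1_\Omega|\mathcal E(N,t)-\bar{\mathcal E}(N,t)|\big]\le C(1+st)^CN^{-1/144}.\tag{10}$$

### B.2 Operator bounds

Let $G_j$ be the resolvent with column $j$ removed. From

$$\lambda+a=\zeta-\frac1N\sum_H\frac{u_j\zeta}{u_j+\zeta}+\frac1N\sum_T\frac{u_j^2}{u_j+\zeta}\tag{11}$$

we get $\zeta/2\le\lambda+a\lesssim\zeta$. Work on $\Omega$. If $\zeta\ge C_0s$, then $G^{-1}$ and $G_j^{-1}$ are at least $\lambda+a-2C_1s\ge\zeta/4$. Otherwise they are at least $\lambda\ge\zeta/(C_0\varrho)$. Hence

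$$0\prec G\preceq G_j\preceq C_0\varrho/\zeta,\qquad\|K_T+\lambda\|\lesssim\zeta.\tag{12}$$

Let $M=U-RZU$, a symmetric matrix. Then

$$\|R\|\lesssim N^{-1/2},\qquad\|M\|\lesssim\zeta,\qquad\|M\|_F\lesssim\zeta\sqrt N.\tag{13}$$

For the rows of $R$ in $T$, use the bound on $Z_TU_T$. For the rows in $H$, use $Z_HR_H=I-(K_T+\lambda)G$ and the lower bound on $Z_H$. The columns of $M$ in $T$ are those of $U$ minus $RZ_TU_T$, a matrix of norm $\lesssim s$ and rank at most $N$. The remaining block satisfies $Z_HM_{HH}=N(K_T+\lambda)R_H^T$. This proves (13). The same bounds hold for $Z^-$.

### B.3 Limiting traces

Rescale so that $\zeta=1$. Put

$$Y_j=Y-b_jz_j,\qquad w_j=z_j^TG_jz_j/N,\qquad\chi_j=z_j^TG_jY_j/N .$$

Whenever we integrate over one row or column, we first enlarge $\Omega$ to the event that the required bounds hold for the matrix without that row or column. That event is independent of the vector being integrated.

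Gaussian moment bounds and $|\operatorname{Tr}G_j-\operatorname{Tr}G|\le\|G_j\|$ give

$$w_j=g+O(N^{-1/2}),\qquad\chi_j=O(N^{-1/2}).$$

Since $\operatorname{rank}K_H\le N/2$, (12) shows that at least $N/2$ eigenvalues of $G$, and of $G_j$, are $\gtrsim1$. Thus $1/g=O(1)$. Negative moments of a chi-square variable give $1/w_j=O(1)$. Consequently

$$\frac1{1+u_jw_j}=\frac1{1+u_jg}+\frac{u_j}{(1+u_j)^2}\,O(N^{-1/2}).\tag{14}$$

The same holds with $w_j^-$ on the left, because interlacing gives $g^-=g+O(1/N)$.

Let $z$ be the first row of $Z$. The Schur complement formula and (13) give

$$\frac1{G_{11}}=\lambda+\frac{z^TM^-z}N=\lambda+\frac1N\sum_j\frac{u_j}{1+u_jw_j^-}+O(N^{-1/2}).$$

Given the spectrum of $K$, orthogonal invariance makes $G_{11}$ a quadratic form in a uniform unit vector. Hence $G_{11}=g+O(N^{-1/2})$ and $1/G_{11}=O(1)$. With (14) we obtain

$$\psi(1/g)=\lambda+O(N^{-1/2}).$$

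If $1\ge C_0s$, then $1/g\ge1/4\ge s$, and $\psi'\ge1/2$ on $[s,\infty)$. Otherwise $\lambda\gtrsim1$, and convexity gives $|\psi(x)-\lambda|\ge\lambda|x-1|$ for all $x>0$. In either case $g=1+O(N^{-1/2})$.

Next let $c_j$ be random coefficients, bounded by $1$ on $\Omega$ and invariant under sign changes of the columns. Then

$$\sum_jc_jb_j\chi_j=\sum_{j\ne k}c_jb_jb_k\,\frac{z_j^TG_jz_k}N=O(N^{-1/2}).\tag{15}$$

To see this, multiply the columns by independent random signs. This preserves $\Omega$ and every $G_j$, and turns the sum into a Rademacher chaos of degree two. By hypercontractivity, its $L^p$ norm over the signs is at most $C_p$ times the $\ell^2$ norm of its coefficients. Now use $z_j^TG_jz_k/N=O(N^{-1/2})$ and $|b|=1$.

By the Sherman–Morrison formula,

$$q=\sum_j\frac{b_j^2w_j+b_j\chi_j}{1+u_jw_j}.$$

Equations (14) and (15) complete the proof of (9).

### B.4 The test error

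We now prove that

$$e(\lambda)^Te(\mu)=f(\lambda,\mu)+O(N^{-1/4})\qquad(s/\varrho\le\lambda\le\mu).\tag{16}$$

Restore the scale $\zeta=\zeta_\lambda$. In this subsection a prime marks quantities at $\mu$.

It suffices to treat $\mu\ge\mu_1:=\lambda+N^{-1/4}\zeta$. Indeed, for $\mu<\mu_1$, the identity $e(\mu_1)-e(\mu)=(\mu_1-\mu)R(\mu)G(\mu_1)Y$ gives $|e(\mu_1)-e(\mu)|=O(N^{-1/4})$. By (6), $\log\zeta_\mu$ changes by $\lesssim N^{-1/4}$, and hence so does $f$.

*Mean.* Put $\gamma_j=u_j/(u_j+\zeta)$, so that $\sum_j\gamma_j^2\le N$. Then

$$e_j=\frac{b_j-u_j\chi_j}{1+u_jw_j}=\big(1+O(N^{-1/2})\big)\big((1-\gamma_j)b_j-\gamma_j\zeta\chi_j\big).$$

Using (15) for the cross terms,

$$e^Te'=\mathcal B+\zeta\zeta'\sum_j\gamma_j\gamma_j'\chi_j\chi_j'+O(N^{-1/2}).$$

Integrating over $z_j$ replaces $\chi_j\chi_j'$ by $Y_j^TG_jG_j'Y_j/N^2$. Enlarging $\Omega$ for this step and then restoring it costs $\lesssim e^{-cN}$ in the whole sum.

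We have $G_jY_j=GY-e_jG_jz_j$ and $e_j=O(|b_j|+N^{-1/2})$. Also $N^{-1}\sum_j\gamma_j\gamma_j'(|b_j|+N^{-1/2})\le2N^{-1/2}$. It follows that

$$\big|\mathbb E\,1_\Omega(e^Te'-\mathcal B-\mathcal S\mathcal Q)\big|\lesssim N^{-1/2},\qquad\mathcal Q=\zeta\zeta'\frac{Y^TGG'Y}N=\zeta\zeta'\,\frac{q(\lambda)-q(\mu)}{\mu-\lambda}.$$

By (9) and (6),

$$\mathcal Q=f+\frac{\zeta+\zeta'}{\mu-\lambda}\,O(N^{-1/2})=f+O(N^{-1/4}).$$

Since $\mathcal B+\mathcal Sf=f$, this proves (16) for the mean.

*Fluctuations.* For two designs $Z$ and $\check Z$, subtract the equations $e+UZ^TGY/N=b$ and $Ze=\lambda GY$ from their counterparts. Solving gives

$$e-\check e=-R(Z-\check Z)\check e-M(Z-\check Z)^T\check G\check Y/N .$$

By (12) and (13), on $\Omega\cap\{|Y|^2\le2N\}$ the function $e^Te'$ is bounded by $\lesssim1$ and has Lipschitz constant $\lesssim N^{-1/2}$ in $Z$. Extend it to all $Z$ with the same bounds and apply Gaussian concentration. The excluded event has probability at most $Ce^{-cN}$, so (16) follows.

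Finally take $\varrho=1+st$. By (5), $\|R(\lambda)\|\le C\|R(1/t)\|$ on $\mathbb S$. Together with Lemma A.2, this shows that the $L^1$-valued function $1_\Omega(e(\lambda)^Te(\mu)-f)$ has norm $\lesssim1$ on $\mathbb S^2$. Lemma A.1, (4) and (16) give (10). ∎

## C Calculations on the pilot

**Lemma C.1.** *Let $D(1/s)\le m/2$, and let $\epsilon=(m/n^2)^{1/4}$ be below a small universal constant. With probability at least $1-C\epsilon$, the true model with parameter $s$ fits, and every fitting candidate, with parameter $\tilde s$, satisfies*

$$|F-\tilde F|+\tfrac1m|\mathrm{df}-\widetilde{\mathrm{df}}|\le C\epsilon\quad\text{on }[C_0\max(s,\tilde s),\infty).$$

*Proof.* Apply Appendix B with $N=m$ and $\varrho=1$. Let $Y$ contain all $m$ labels, including the unobserved ones. Put $\ell=a-C_1s$, so that $K\succeq\ell$ on $\Omega$. Note that $1/m\le\epsilon^4$.

*Step 1: uniformity in $\zeta$.* For $\zeta\ge C_0s$ let $\lambda=\psi_m(\zeta)$ and $k(\zeta)=(\lambda+\ell)/\zeta$. By (11), $k$ takes values in $[3/8,1]$ and is a sum of three bounded monotone functions and a constant. Thus $k$ and $kF$ have total variation at most $C$. Choose a grid of at most $C/\epsilon$ points, including $C_0s$ and $\infty$, between which both vary by at most $\epsilon/100$.

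On $\Omega$, the functions $(\lambda+\ell)g(\lambda)$ and $(\lambda+\ell)q(\lambda)$ are nondecreasing in $\zeta$. Apply (9) and Chebyshev's inequality at the grid points, and use monotonicity between them. Outside probability $C/(m\epsilon^3)\le C\epsilon$,

$$|\zeta g(\lambda)-1|\le\epsilon/4,\qquad|\zeta q(\lambda)-F(\zeta)|\le\epsilon/4\qquad\text{for all }\zeta\ge C_0s.\tag{17}$$

*Step 2: the missing labels.* Write $\tilde Y=PY$, where $P$ projects on the first $n$ coordinates. The law of $(K,Y)$ is orthogonally invariant, so we may replace $P$ by an independent uniform projection of rank $n$. With $v=Y/|Y|$,

$$PY=|Y|\big(\theta v+\sqrt{\theta(1-\theta)}\,w\big).$$

Here $\theta=|Pv|^2=\frac nm(1+O(n^{-1/2}))$, and $w$ is uniform on the unit sphere of $v^\perp$. We can realize $w$ so that $|w-\xi/\sqrt m|=O(m^{-1/2})$, with $\xi$ standard Gaussian and independent of $(K,Y)$.

Consider all matrices $\Phi=\varphi(K)$ with $\varphi$ nonincreasing and valued in $[0,1]$. Summation by parts in the ordered eigenbasis of $K$, followed by Doob's inequality, gives

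$$\sup_\Phi|\xi^T\Phi\xi-\operatorname{Tr}\Phi|=O(\sqrt m),\qquad\sup_\Phi|v^T\Phi\xi|=O(1).$$

Let $\Phi^\circ=\Phi-(\operatorname{Tr}\Phi/m)I$. Then $w^T\Phi^\circ w$ and $v^T\Phi^\circ w$ are $O(m^{-1/2})$ uniformly in $\Phi$. Also $|Y|^2=m(1+O(m^{-1/2}))$ and $n^{-1/2}\le\sqrt m/n$. Therefore, uniformly in $\Phi$,

$$\frac{\operatorname{Tr}\Phi}m+\frac m{n^2}\tilde Y^T\Phi^\circ\tilde Y=\frac{Y^T\Phi Y}m+O\Big(\frac{\sqrt m}n\Big).$$

Take $\Phi=(\lambda+\ell)G$, and recall that $\sqrt m/n=\epsilon^2$. Outside probability $C\epsilon$, we have $|Y|^2\le2m$ and

$$(\lambda+\ell)\,|\hat q(\lambda)-q(\lambda)|\le\epsilon/100\qquad\text{for all }\lambda>-\ell.\tag{18}$$

By (17), (18) and $K+\lambda\succeq3\zeta/8$, the true model fits.

*Step 3: other candidates.* Fix $\zeta\ge C_0\max(s,\tilde s)$, and put $\tilde\lambda=\tilde\psi_m(\zeta)$. By (3), $|1/g(\lambda)-1/g(\tilde\lambda)|\le C\epsilon\zeta$. Cauchy–Schwarz gives $(1/g)'\ge1$, so $|\lambda-\tilde\lambda|\le C\epsilon\zeta$. This is the claim for $\mathrm{df}$.

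It also gives $\tilde\lambda+\ell\ge\zeta/4$, so (18) applies at $\tilde\lambda$. The resolvent identity gives $\zeta|q(\lambda)-q(\tilde\lambda)|\le C\epsilon$. Combining these facts with (3) and (17) proves the claim for $F$. ∎

The true model satisfies (3) with slack. We may therefore restrict to candidates with rational $u_j$, $b_j^2$ and $s$, by lowering the $u_j$ and raising $s$ slightly. This makes the forecaster measurable.

**Proof of Theorem 2.1.** Put $s=1/\tau_{m/2}+1/t$. By taking $C$ large in the statement, we may assume that $L/\sqrt{st}$ exceeds any given universal constant. In particular $\epsilon$ is small and $st\le L^2$.

On the event of Lemma C.1, the selected candidate has $\tilde s\le s+1/t\le2s$. Since $N\ge m$, Lemma A.3 applies with $\sigma=2C_0s$ and $\kappa=L/8$. It gives

$$|\widehat{\mathcal E}(N,t)-\bar{\mathcal E}(N,t)|\le Ce^{-cL/\sqrt{st}}.$$

Also $N\ge m\ge n^2/m=e^{L-1}$, so the right side of (10) is at most $Ce^{-L/200}$. Markov's inequality completes the proof. ∎

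## D Targets that the pilot cannot distinguish

### D.1 Integration by parts for weighted Wishart matrices

Let $\Lambda$ be a positive diagonal matrix with $\operatorname{Tr}\min(\Lambda,1)^2=3m$. Let $Z$ be a standard Gaussian matrix with $m$ rows, and put $W_0=Z\Lambda Z^T$. As before, $P$ projects on the first $n$ coordinates. Set $l_0=\lfloor\frac13\log m\rfloor$.

**Lemma D.1.** *For $m\ge C$ and $1\le l\le l_0$, there are real $m\times m$ matrices $\mathsf H_l(Z)$ such that, for every real symmetric $\Theta$,*

$$\mathbb E\big[\mathsf H_l\,e^{\frac i2\operatorname{Tr}\Theta W_0}\big]=(i\Theta)^l\,\mathbb E\,e^{\frac i2\operatorname{Tr}\Theta W_0},\tag{19}$$

*and*

$$\mathbb E\|\mathsf H_l\|^2\le C^l,\qquad\mathbb E\|P\mathsf H_lP\|_F^2\le C^l\,n^2/m.\tag{20}$$

*Proof.* Put $Q=\min(\Lambda,\Lambda^{-1})$ and $\Pi=\Lambda Q$. Then $Q^2\preceq\Pi\preceq I$ and $\operatorname{Tr}\Pi=3m$. For diagonal $\Delta$ write $[\Delta]=Z\Delta Z^T/m$. Set

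$$\mathsf S=[\Pi]^{-1},\qquad[Q]^\circ=[Q]-\frac{\operatorname{Tr}Q}mI,\qquad\operatorname{tr}=\frac1m\operatorname{Tr}.$$

The *letters* are the symmetric matrices $\mathsf S$, $[Q]^\circ$, $[Q^r]$ for $r\ge2$, and $[\Pi Q^r]$ for $r\ge1$. Each has norm at most

$$\Xi=\max\big(1,\|\mathsf S\|,\|[\Pi]\|,\|[Q]^\circ\|\big).$$

*Step 1: moments.* By (8), $\|[\Pi]\|$ and $\|[Q]^\circ\|$ each exceed $x\ge C$ with probability at most $e^{-cmx}$. For a fixed unit vector $v$, Chernoff's bound gives

$$\mathbb P(v^T[\Pi]v\le\delta)\le e^{m/2}\prod_j(1+\Pi_j/\delta)^{-1/2}\le e^{m/2}\delta^{3m/2},$$

where we used $1+\Pi_j/\delta\ge(1+1/\delta)^{\Pi_j}$.

If $\|\mathsf S\|\ge x\ge\|[\Pi]\|$, some point $v$ of a $1/x$-net of the sphere has $v^T[\Pi]v\le4/x$. The net can be taken with at most $(3x)^m$ points. Hence $\mathbb P(\Xi>x)\le(C/x)^{m/2}$, and

$$\mathbb E\,\Xi^p\le C^p\qquad(1\le p\le m/4).\tag{21}$$

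*Step 2: construction.* Let $E_{ab}$ be the matrix units. Let $V_{ab}$ differentiate along the vector field $Z\mapsto E_{ab}\mathsf SZQ$. Then

$$V_{ab}[\Delta]=E_{ab}\mathsf S[Q\Delta]+[Q\Delta]\mathsf SE_{ba}.\tag{22}$$

In particular $V_{ab}W_0=m(E_{ab}+E_{ba})$, so $V_{ab}$ multiplies $e^{\frac i2\operatorname{Tr}\Theta W_0}$ by $im\Theta_{ab}$.

The inner product of this vector field with $Z$ is $m([Q]\mathsf S)_{ab}$. Its divergence is

$$\mathsf S_{ab}\operatorname{Tr}Q-\mathsf S_{ab}\operatorname{Tr}(\mathsf S[\Pi Q])-(\mathsf S[\Pi Q]\mathsf S)_{ab}.$$

The Gaussian adjoint of $V_{ab}$ is therefore $-V_{ab}+m\mathsf J_{ab}$, where

$$\mathsf J=[Q]^\circ\mathsf S+\operatorname{tr}(\mathsf S[\Pi Q])\,\mathsf S+m^{-1}\mathsf S[\Pi Q]\mathsf S .$$

Define $\mathsf H_0=I$ and

$$(\mathsf H_l)_{ac}=(\mathsf J\mathsf H_{l-1})_{ac}-\frac1m\sum_bV_{ab}(\mathsf H_{l-1})_{bc}.\tag{23}$$

Integration by parts gives (19) by induction. To justify it near singular $[\Pi]$, insert a smooth cutoff in $\operatorname{Tr}\mathsf S$ and remove it by dominated convergence, using (21). The same cutoff justifies the Poincaré inequality in Step 4.

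*Step 3: growth in $l$.* A *word* is a product of letters. A *monomial* is a product of normalized traces of words, times one word, called its open word. By (22), each letter $\mathsf L$ satisfies

$$V_{ab}\mathsf L=\pm(\mathsf AE_{ab}\mathsf B+\mathsf B^TE_{ba}\mathsf A),$$

where $\mathsf A\in\{I,\mathsf S\}$ and the words $\mathsf A,\mathsf B$ have total length at most $4$. Up to sign, the derivative in (23) acts as follows.

- On a letter $\mathsf L$ of the open word $\mathsf F_1\mathsf L\mathsf F_2$, it produces
$$\operatorname{tr}(\mathsf F_1\mathsf B^T)\,\mathsf A\mathsf F_2+m^{-1}\mathsf A\mathsf F_1^T\mathsf B\mathsf F_2 .$$
- On a letter $\mathsf L$ inside the trace in $\operatorname{tr}(\mathsf F_1\mathsf L)\,\mathsf F_2$, it produces
$$m^{-2}\mathsf A(\mathsf F_1+\mathsf F_1^T)\mathsf B^T\mathsf F_2 .$$

Thus $\mathsf H_l$ is a linear combination of monomials with at most $3l$ letters.

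Give a monomial weight $2^r$, where $r$ is the length of its open word. Apply (23) to one monomial of $\mathsf H_{l-1}$, and sum the resulting weights times absolute coefficients.

- The first two terms of $\mathsf J$ contribute $(4+2)2^r$.
- The terms $\operatorname{tr}(\mathsf F_1\mathsf B^T)\mathsf A\mathsf F_2$ contribute at most $\sum_{i<r}2^{i+1}\le2\cdot2^r$.
- There are at most $6l$ other terms, each with coefficient at most $1/m$ and weight at most $8^l$. They contribute at most $6l\,8^l/m\le1$.

The weighted sum therefore grows by a factor of at most $9$ at each step. So the absolute coefficients of $\mathsf H_l$ sum to at most $9^l$, and $\|\mathsf H_l\|\le9^l\Xi^{3l}$. With (21), this proves the first bound in (20).

*Step 4: the labelled block.* Taking $\Theta=0$ in (19) gives $\mathbb E\mathsf H_l=0$. The derivative of any letter in a direction $\dot Z$ has norm at most $2\Xi^3\|\dot Z\|_F/\sqrt m$. By Step 3, (21) and the Gaussian Poincaré inequality,

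$$\mathbb E(\operatorname{tr}\mathsf H_l)^2\le C^l/m .$$

The law of $\mathsf H_l$ is invariant under orthogonal conjugation. So each entry of $\mathsf H_l-(\operatorname{tr}\mathsf H_l)I$ has second moment at most $C\,\mathbb E\|\mathsf H_l\|^2/m$. Summing over the $n\times n$ block proves the second bound in (20). ∎

### D.2 Moment matching

**Proposition D.2.** *Let $0<\vartheta<1/10$ and $C\le n\le m\le n^2$. Take any list of positive eigenvalues with $\tau=\tau_{3m}<\infty$. One can append a zero and at most $3L$ eigenvalues in $[c_\vartheta/(\tau L^2),1/\tau]$, and choose unit vectors $b^0,b^1$ supported on the appended coordinates, with the following properties.*

1. *The squared coordinate on the kernel is at least $1-7\vartheta$ for $b^0$, and equals $\vartheta$ for $b^1$.*
2. *If $A=U^{1/2}O$ with $O$ Haar orthogonal, the two laws of the pilot are within $\vartheta$ in total variation.*

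*Proof.* Rescale so that $\tau=1$. The given list then forms a matrix $\Lambda$ as in Lemma D.1.

*Step 1: the targets.* Let $k=\lceil L\rceil+1\le3L$ and $h=\bar x/k^2$, where $\bar x\in(0,1)$ will depend only on $\vartheta$. Append

$$x_0=0,\qquad x_1=\vartheta h,\qquad x_{j+1}=j^2h\quad(1\le j<k).$$

Lagrange interpolation gives $p(0)=\sum_{j=1}^k\ell_jp(x_j)$ for all polynomials of degree less than $k$. For $1\le j<k$,

$$|\ell_{j+1}|=\frac\vartheta{j^2-\vartheta}\cdot\frac{2\,((k-1)!)^2}{(k-1-j)!\,(k-1+j)!}\le\frac{4\vartheta}{j^2}.$$

These numbers sum to at most $7\vartheta$. Since $\sum_j\ell_j=1$, we have $\ell_1>0$. The positive and negative parts of $\sum_j\ell_j\delta_{x_j}-\delta_0$ thus have a common mass in $[1,1+7\vartheta]$. Normalize them to probability measures $\pi_+$ and $\pi_-$, and put

$$v^0=\vartheta\delta_0+(1-\vartheta)\pi_-,\qquad v^1=\vartheta\delta_0+(1-\vartheta)\pi_+,\qquad b^i_j=\sqrt{v^i(\{x_j\})}.$$

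Property 1 holds. The numbers $\nu_j=(b_j^1)^2-(b_j^0)^2$ satisfy $\sum_j|\nu_j|\le2$ and

$$\sum_j\nu_jx_j^l=0\qquad(0\le l<k).\tag{24}$$

*Step 2: reduction to the Gram matrix.* Let $\xi_0,\dots,\xi_k$ be the Gaussian columns of the appended coordinates. Then

$$W=XX^T=W_0+\sum_jx_j\xi_j\xi_j^T,\qquad Y=\sum_jb_j\xi_j .$$

Given $(W,Y)$, the Haar rotation makes $X$ uniform on $\{X:XX^T=W\}$ under both priors. It suffices to compare the laws of $(W,PY)$.

*Step 3: total variation.* Interpolate with $b_j^2=(b_j^0)^2+r\nu_j$ for $0\le r\le1$. Along this path $b_0^2\ge\vartheta$. For symmetric $\Theta$ and $\eta=P\eta$, let

$$\mathsf e=\exp\big(i\eta^TY+\tfrac i2\operatorname{Tr}\Theta W\big),\qquad\varphi_r=\mathbb E\,\mathsf e .$$

Gaussian integration over the $\xi_j$ gives

$$\partial_r\varphi_r=-\frac{\varphi_r}2\sum_j\nu_j\,\eta^T(I-ix_j\Theta)^{-1}\eta .$$

Expand each inverse as

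$$(I-ix_j\Theta)^{-1}=\sum_{l<l_0}x_j^l(i\Theta)^l+x_j^{l_0}(i\Theta)^{l_0}(I-ix_j\Theta)^{-1}.$$

The terms of the sum with $l<k$ cancel by (24). For the other terms, (19) and the independence of $Z,\xi_0,\dots,\xi_k$ give

$$\varphi_r\,\eta^T(i\Theta)^l\eta=-b_0^{-2}\,\mathbb E\big[\mathsf e\,\big(\xi_0^TP\mathsf H_lP\xi_0-\operatorname{Tr}P\mathsf H_lP\big)\big],$$

$$\varphi_r\,\eta^T(i\Theta)^{l_0}(I-ix_j\Theta)^{-1}\eta=-(b_0b_j)^{-1}\,\mathbb E\big[\mathsf e\,\xi_0^TP\mathsf H_{l_0}\xi_j\big]\qquad(j\ge1).$$

The factors multiplying $\mathsf e$ do not depend on $(\Theta,\eta)$. Each expectation is therefore the Fourier transform of a signed measure in $(W,PY)$. By (20), these measures have total mass at most $C^ln/\sqrt m$ and $C^{l_0}\sqrt m$ respectively.

Integrate in $r$, using $\int_0^1|\nu_j|/(2b_j)\,dr\le1$. By uniqueness of Fourier transforms, the total variation distance is at most

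$$\frac C\vartheta\Big(\frac n{\sqrt m}\sum_{l\ge k}(C\bar x)^l+k\sqrt m\,(C\bar x)^{l_0}\Big).$$

Now $n/\sqrt m\le e^k$ and $k\sqrt m\le C^{l_0}$. For small $\bar x$ the bound is at most $C\bar x/\vartheta$. Choose $\bar x=c\vartheta^2$. ∎

### D.3 Proofs of the lower bounds

**Lemma D.3.** *Let $N\ge C$, and let $\lambda>0$ satisfy $\mathrm{df}(\lambda)\le c_0N$ for a small universal $c_0$. Suppose that $b$ has squared norm $\vartheta$ on $\ker U$ and is otherwise supported on eigenvalues at least $x>0$. With probability at least $1-e^{-cN}$ over $X$, for all $t\in(0,\infty]$,*

$$\mathbb E[\mathcal E(N,t)\mid X]\le\frac{2(\lambda+1/t)}x+\vartheta\Big(2+\lambda\min\big(t,\lambda_{\min}(K)^{-1}\big)\Big),\qquad K=XX^T/N .$$

*Proof.* Put $\Sigma=A^TA$ and $\hat\Sigma=X^TX/N$. Write $b=A\beta^\circ+b^\perp$, with $b^\perp\in\ker U$ and $|\beta^\circ|^2\le1/x$. Then

$$\mathbb E[\mathcal E\mid X]=\vartheta+|\Sigma^{1/2}e^{-t\hat\Sigma}\beta^\circ|^2+\frac\vartheta N\operatorname{Tr}\big(\Sigma\hat\Sigma h_t(\hat\Sigma)^2\big).$$

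We use the following bound of Koltchinskii & Lounici (2017). If a centered Gaussian vector has covariance of norm at most $1$ and trace at most $v\in[1,N]$, then its sample covariance is within $C\sqrt{v/N}$ in operator norm with probability at least $1-e^{-v}$.

Apply this with $v=c_0N$ to the inputs multiplied by $(\Sigma+\lambda)^{-1/2}$. It gives $\Sigma+\lambda\preceq2(\hat\Sigma+\lambda)$. The second term is then at most $2(\lambda+1/t)|\beta^\circ|^2$.

For the third term, every positive eigenvalue $y$ of $\hat\Sigma$ satisfies

$$y\,h_t(y)^2\le h_t(y)\le\frac{1+\lambda\min(t,1/y)}{y+\lambda},$$

and $\operatorname{Tr}\Sigma(\hat\Sigma+\lambda)^{-1}\le2\,\mathrm{df}(\lambda)\le N$. ∎

**Proof of Theorem 2.2.** Use Proposition D.2 with $\vartheta=\varepsilon^2/20$. This gives the first claim. The second holds because no predictor can fit the component of $b$ in $\ker U$.

For the third, apply Lemma D.3 with $\lambda=1/t$, noting that $\mathrm{df}(1/t)\le\sum_j\min(1,tu_j)$. For large $C_\varepsilon$, the conditional mean of $\mathcal E$ is at most $7\vartheta$ outside probability $\varepsilon/2$. Markov's inequality gives the claim.

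Finally, the first claim implies

$$\mathbb P_0(\widehat{\mathcal E}\le\tfrac12)+\mathbb P_1(\widehat{\mathcal E}>\tfrac12)\ge1-\varepsilon .$$

Under the two priors, the probabilities of an error of at least $1/2-\varepsilon$ therefore sum to at least $1-2\varepsilon$. ∎

**Proof of Proposition 2.3.** We may assume $M\ge Cn^2$. The inputs have the same law in both cases, so we condition on them. In the first case the labels are $\mathcal N(0,I_n)$.

In the second case, let $Z_1$ be the $n\times M$ block of labelled rows and top eigendirections, and put $S=Z_1Z_1^T/M$. The labels have the law of $S^{1/2}w$, where $w$ consists of the first $n$ coordinates of a uniform point on the sphere of radius $\sqrt M$ in $\mathbb R^M$.

By Diaconis & Freedman (1987), $w$ is within $2(n+3)/(M-n-3)$ of $\mathcal N(0,I_n)$ in total variation. By Pinsker's inequality, $\mathcal N(0,S)$ is within $C\|S-I\|_F$ of $\mathcal N(0,I_n)$. Finally, $\mathbb E\|S-I\|_F^2=n(n+1)/M$. ∎

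## E Applications and calculation details

We prove Theorem 3.1. Constants may now depend on $\alpha$. Every model in $\mathcal P_{\alpha,N}$ satisfies

$$\tau_k\ge ck^\alpha,\qquad\mathrm{df}(\lambda)\le C\lambda^{-1/\alpha}.$$

Keeping only the top $2N$ columns of $Z$ shows that the training Gram matrix satisfies

$$K\succeq cN^{-\alpha}\tag{25}$$

with probability at least $1-e^{-cN}$.

**Late times.** Apply the operator bound of Proposition B.1 with $s=CN^{-\alpha}$, $\lambda=N^{-\alpha}$ and $\varrho=C$. With (25), it gives $\|UZ^TK^{-1}/N\|\le CN^{-1/2}$. Since $A\beta_t=(UZ^TK^{-1}/N)(I-e^{-tK})Y$, outside probability $Ce^{-cN}$ we have

$$|\mathcal E(N,t)-\mathcal E(N,t')|\le Ce^{-ct'/N^\alpha}\qquad(t'\le t\le\infty).\tag{26}$$

**Proof of (a).** Put $M=\min(N,t^{1/\alpha})$ and $\omega=\min(n,\sqrt{N_*/M})$, so that $\omega\to\infty$. Keep all $n$ labelled samples, but only

$$m'=\min\big(N,\,m,\,\lfloor n^2/\omega\rfloor\big)$$

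inputs in total. Then $n\le m'\le\min(N,n^2)$, and $L'=1+\log(n^2/m')\to\infty$.

We claim that $M=o(m'L'^{2/\alpha})$. If $m'=N$, this follows from $L'\to\infty$. If $m'=m$, it is the hypothesis. In the remaining case, $N_*\le Cn^2$ gives $m'\ge cN_*/\omega\ge c\omega M$.

Choose $\omega'\to\infty$ so slowly that $t'=\min(t,\omega'N^\alpha)\le\omega'M^\alpha$ is $o(m'^\alpha L'^2)$. Theorem 2.1 forecasts $\mathcal E(N,t')$ consistently, uniformly over the class. If $t'<t$, then (26) shows that the same forecast is consistent for $\mathcal E(N,t)$.

**Proof of (b).** Here $N/N_*\to\infty$. Fix a small $\vartheta>0$, and start from the list $u_j=j^{-\alpha}$ for $j\le2N$.

If $m\le n^2$, then $cm^\alpha\le\tau_{3m}\le(4m)^\alpha$. Apply Proposition D.2. The appended positive eigenvalues lie in $[c_\vartheta N_*^{-\alpha},Cm^{-\alpha}]$, so for large $n$ they exceed $(2N)^{-\alpha}$. They affect only indices $j\ge cm$, and shift these by at most $3L=o(m)$. The models therefore remain in $\mathcal P_{\alpha,N}$.

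If $m>n^2$, append a zero and apply Proposition 2.3 to the top $\lceil Cn^2/\vartheta^2\rceil$ eigenvectors.

In both cases the two laws of the pilot are within $\vartheta$, and $\mathcal E\ge1-7\vartheta$ under the first prior. Under the second, the noise variance is at most $\vartheta$, and the signal lies on eigenvalues at least $c_\vartheta N_*^{-\alpha}$. Lemma D.3 with $\lambda=CN^{-\alpha}$, together with (25), gives

$$\mathbb E[\mathcal E(N,t)\mid X]\le C_\vartheta\Big(\frac{N_*}{\min(N,t^{1/\alpha})}\Big)^\alpha+C\vartheta=o(1)+C\vartheta$$

with probability tending to one. Take $\vartheta$ small in terms of $\varepsilon$ and $\alpha$, and conclude as in the proof of Theorem 2.2. ∎
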